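\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\g}{\mathcal G}

\title[Merging of values in dimension one]{A short proof of the merging property for the denoising problem in dimension one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of a theorem of Cristoferi on one dimensional total variation denoising of piecewise constant data with an $L^p$ fidelity term, $p>1$: two neighboring values of the solution coincide exactly when the fidelity parameter does not exceed a threshold. The proof compares two solutions directly, and uses neither Euler--Lagrange equations nor duality.
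\end{abstract}

\maketitle

\section{Introduction}

A standard way to remove noise from an image $f$ without blurring its edges is to look for a function that is close to $f$ and has small total variation. This idea is due to Rudin, Osher and Fatemi \cite{ROF}. On an interval $\Omega=(a,b)$, and with an $L^p$ fidelity term, it leads to the problem
\begin{equation}\label{eq:bv}
\min_{u\in BV(\Omega)}\g_\lambda(u)\,,\qquad
\g_\lambda(u):=|Du|(\Omega)+\lambda\|u-f\|_{L^p(\Omega)}^p\,,
\end{equation}
where $\lambda>0$ and $1<p<\infty$. Suppose that $f$ takes the value $f_j$ on $(x_{j-1},x_j)$, where $a=x_0<\dots<x_k=b$, and put $L_j:=x_j-x_{j-1}$. Then \eqref{eq:bv} reduces to
\begin{equation}\label{eq:disc}
\min_{v\in\R^k}\ \sum_{j=1}^{k-1}|v_{j+1}-v_j|+\lambda\sum_{j=1}^kL_j|v_j-f_j|^p\,.
\end{equation}

Cristoferi \cite{Cri} computes the solution $u^\lambda$ of \eqref{eq:disc} by letting $\lambda$ decrease from infinity and removing a variable whenever two neighboring values meet. The method rests on his main result \cite[Theorem 5.3]{Cri}: for each jump $x_i$ of $f$ there is $\lambda_i\in(0,\infty)$ such that
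\[
u_i^\lambda=u_{i+1}^\lambda\quad\text{if and only if}\quad\lambda\le\lambda_i\,.
\]
Our purpose is to give a simpler proof of this result (Theorem \ref{thm:main} below), for all $p>1$ and all lengths $L_j$. The difficulty is to show that values that have met never separate again.

The idea is the following. Let $\lambda<\mu$, and suppose that $u^\mu$ lies above $u^\lambda$ at the foot of a jump of $u^\lambda$. Starting from the foot, walk away from the jump for as long as $u^\mu$ stays above $u^\lambda$, and on that stretch move the two solutions slightly towards each other. This lowers the sum of their (normalized) energies, which is impossible. Hence a jump can only widen as the parameter grows (Lemma \ref{lem:key}), and the theorem follows.

Several proofs that merged values do not separate are known. The one in \cite{Cri} follows the curve $\lambda\mapsto u^\lambda$, and determines the motion of a block of equal values in seven configurations. For $p=2$ and equal lengths, \eqref{eq:disc} is the fused lasso of statistics, for which the property goes back to Friedman, Hastie, H\"ofling and Tibshirani \cite{FHHT}. Tibshirani and Taylor \cite{TT} gave a proof through the dual problem. The shortest proof we know in that case is by Bento, Furmaniak and Ray \cite[Theorem 2]{BFR}. They pass to the dual (taut string) problem, use that its solution is piecewise linear in the parameter with finitely many pieces, and compare slopes at a breakpoint. This linear structure is special to $p=2$. Lu \cite[Theorem 1]{Lu} addresses general convex fidelity terms along the lines of \cite{FHHT}, by turning the subgradient equations of a block into a tridiagonal system and following it in three cases. Finally, for $p=2$ and bounded data with one-sided approximate limits, Cristoferi, Ferreira, Fonseca and Iglesias \cite{CFFI} obtain the monotonicity of the jump set and of the jump amplitudes from a study of the contact sets of the taut string.

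Our argument needs no optimality system, no dual problem and no classification of blocks, and it does not look at the parameters between $\lambda$ and $\mu$. Perturbing two minimizers at once and adding their energies is a classical device. It underlies the comparison principles based on submodularity (see \cite{Top}, and \cite{GC} for a recent use in total variation denoising), and inequalities like \eqref{eq:V2} below are familiar in discrete convex analysis \cite{Mur}. What we add is to stop the perturbation at a jump. This yields the further inequality \eqref{eq:V1}, which allows the two energies to give different weights to the total variation.

Section 2 fixes the notation and recalls an elementary inequality. Section 3 contains some routine facts about the solutions, and Section 4 the proof of the theorem. In Section 5, which is not needed for that proof, we apply the same argument to arbitrary data in $L^p$.

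\section{Preliminaries}

For $v\in\R^k$ and $\lambda\in(0,\infty]$ we set
\[
V(v):=\sum_{j=1}^{k-1}|v_{j+1}-v_j|\,,\qquad
F(v):=\sum_{j=1}^kL_j|v_j-f_j|^p\,,\qquad
E_\lambda:=F+\frac1\lambda V\,,
\]
where $1/\infty:=0$. The function $E_\lambda$ is strictly convex and coercive, so it has a unique minimizer $u^\lambda$. For finite $\lambda$ this is the solution of \eqref{eq:disc}, while $u^\infty=(f_1,\dots,f_k)$.

If $\varphi:\R\to\R$ is convex and $0<\e<t-s$, then
\begin{equation}\label{eq:conv}
\varphi(s+\e)+\varphi(t-\e)\le\varphi(s)+\varphi(t)\,,
\end{equation}
and the inequality is strict if $\varphi$ is strictly convex. Indeed, equality holds for affine functions, and $\varphi$ lies below its chord on $(s,t)$.

\section{Basic properties of the solutions}

The facts in this section are standard (compare \cite[Lemmas 3.6 and 5.1, Corollary 3.2]{Cri}). We prove them to keep the paper self-contained.

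\begin{lemma}\label{lem:basic}
The map $\lambda\mapsto u^\lambda$ is continuous on $(0,\infty]$, and $u^\lambda_1=\dots=u^\lambda_k$ for all sufficiently small $\lambda$.
\end{lemma}

\begin{proof}
Since $F(u^\lambda)\le E_\lambda(u^\lambda)\le E_\lambda(0)=F(0)$, all the $u^\lambda$ lie in one bounded set. If $\mu_n\to\lambda$, passing to the limit in $E_{\mu_n}(u^{\mu_n})\le E_{\mu_n}(v)$ shows that every cluster point of $(u^{\mu_n})$ minimizes $E_\lambda$. Hence $u^{\mu_n}\to u^\lambda$.

If $u_i^\lambda\ne u_{i+1}^\lambda$, shift the first $i$ coordinates of $u^\lambda$ by the same small amount $\e$, in the direction that shortens this jump. Then $V$ decreases by $\e$. Since $F$ is Lipschitz on bounded sets, it increases by at most $C\e$, with $C>0$ independent of $\lambda$. By minimality $\e/\lambda\le C\e$, that is, $\lambda\ge1/C$.
\end{proof}

\begin{remark}
The step function with values $u_j^\lambda$ is the only solution of \eqref{eq:bv}. Indeed, let $u\in BV(\Omega)$ be right-continuous, so that its pointwise variation equals $|Du|(\Omega)$ (see \cite[Section 3.2]{AFP}). Pick $y_j\in(x_{j-1},x_j)$ at which $|u-f_j|^p$ does not exceed its mean on that interval. Then
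\[
\g_\lambda(u)\ge\lambda E_\lambda\bigl(u(y_1),\dots,u(y_k)\bigr)\ge\lambda E_\lambda(u^\lambda)\,,
\]
with equality for the step function. Uniqueness follows from the strict convexity of $\g_\lambda$.
\end{remark}

\section{The behavior of the jumps for $p>1$}

We first show that a jump can only widen as $\lambda$ increases.

\begin{lemma}\label{lem:key}
Let $0<\lambda<\mu\le\infty$. If $u_i^\lambda<u_{i+1}^\lambda$, then
\[
u_i^\mu\le u_i^\lambda<u_{i+1}^\lambda\le u_{i+1}^\mu\,.
\]
If $u_i^\lambda>u_{i+1}^\lambda$, the reversed inequalities hold.
\end{lemma}

\begin{proof}
Write $u:=u^\lambda$ and $v:=u^\mu$. Since we may reverse the order of the indices and change the sign of $f$, it suffices to show that $u_i<u_{i+1}$ implies $v_i\le u_i$.

Suppose instead that $u_i<u_{i+1}$ and $u_i<v_i$. Let $I=\{r,\dots,i\}$ be the longest run of indices ending at $i$ on which $u_j<v_j$. Take $\e>0$ smaller than $u_{i+1}-u_i$ and than all $v_j-u_j$, $j\in I$. Let $h\in\R^k$ equal $\e$ on $I$ and $0$ elsewhere. We claim that
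\begin{align}
F(u+h)+F(v-h)&<F(u)+F(v)\,,\label{eq:F}\\
V(u+h)&\le V(u)\,,\label{eq:V1}\\
V(u+h)+V(v-h)&\le V(u)+V(v)\,.\label{eq:V2}
\end{align}
Inequality \eqref{eq:F} is the strict form of \eqref{eq:conv}, applied to each coordinate in $I$.

Adding $\pm h$ changes only the terms of $V$ with $j=i$ and (if $r>1$) $j=r-1$, each by at most $\e$. The term $j=i$ of $V(u)$ decreases by exactly $\e$. This proves \eqref{eq:V1}, and also the part of \eqref{eq:V2} with $j=i$. If $r>1$, then $u_{r-1}\ge v_{r-1}$ by the choice of $I$. Hence $s:=u_r-u_{r-1}$ and $t:=v_r-v_{r-1}$ satisfy $t-s>\e$, and \eqref{eq:conv} gives $|s+\e|+|t-\e|\le|s|+|t|$. This is the part of \eqref{eq:V2} with $j=r-1$.

Adding \eqref{eq:F}, \eqref{eq:V1} and \eqref{eq:V2} with the weights $1$, $\frac1\lambda-\frac1\mu$ and $\frac1\mu$, we get
\[
E_\lambda(u+h)+E_\mu(v-h)<E_\lambda(u)+E_\mu(v)\,,
\]
which contradicts the minimality of $u$ and $v$.
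\end{proof}

\begin{theorem}\label{thm:main}
Let $p>1$, and let $i\in\{1,\dots,k-1\}$ be such that $f_i\ne f_{i+1}$. Then there is $\lambda_i\in(0,\infty)$ such that $u_i^\lambda=u_{i+1}^\lambda$ if and only if $\lambda\le\lambda_i$.
\end{theorem}

\begin{proof}
The set $S:=\{\lambda\in(0,\infty]:u_i^\lambda\ne u_{i+1}^\lambda\}$ contains $\infty$. By Lemma \ref{lem:key} it is an interval. By Lemma \ref{lem:basic} it is open in $(0,\infty]$ and bounded away from $0$. Hence $S=(\lambda_i,\infty]$ with $0<\lambda_i<\infty$.
\end{proof}

\begin{remark}
The assumption $f_i\ne f_{i+1}$ is implicit in \cite{Cri}, and it is necessary. If $f_i=f_{i+1}$, Lemma \ref{lem:key} with $\mu=\infty$ gives $u_i^\lambda=u_{i+1}^\lambda$ for every $\lambda$.
\end{remark}

\begin{remark}
The proof of Lemma \ref{lem:key} applies unchanged to $F(v)=\sum_j\varphi_j(v_j)$, for any strictly convex and coercive functions $\varphi_j:\R\to\R$, differentiable or not.
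\end{remark}

\section{The case of general data}

The same comparison works directly in $BV(\Omega)$, once the step $h$ is replaced by a monotone ramp. This extends the monotonicity in the parameter proved in \cite[Theorem 1.2]{CFFI} to all $p>1$ and all data in $L^p$. We use right-continuous representatives, and write $u(x^\pm)$ for the one-sided limits.

\begin{proposition}
Let $p>1$, $f\in L^p(\Omega)$ and $0<\lambda<\mu<\infty$. Let $u$ and $v$ minimize $\g_\lambda$ and $\g_\mu$, respectively. If $u(x^-)<u(x^+)$ at a point $x\in\Omega$, then
\[
v(x^-)\le u(x^-)<u(x^+)\le v(x^+)\,.
\]
If $u(x^-)>u(x^+)$, the reversed inequalities hold.
\end{proposition}

\begin{proof}
Put $w:=v-u$. By symmetry, it suffices to rule out that $u(x^-)<u(x^+)$ and $w(x^-)>0$. As before, we do so by finding $h$ that satisfies \eqref{eq:F}--\eqref{eq:V2}, where now $V(u):=|Du|(\Omega)$ and $F(u):=\|u-f\|^p_{L^p(\Omega)}$.

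Take $\e>0$ smaller than $u(x^+)-u(x^-)$ and than $w(x^-)/2$. Let $h:=0$ on $[x,b)$, and
\[
h(y):=\inf_{[y,x)}g\quad\text{for }y\in(a,x)\,,\qquad\text{where }g:=\min\bigl\{\e,\max\{w/2,0\}\bigr\}\,.
\]
On $(a,x)$ the function $h$ is nonnegative and nondecreasing, and it equals $\e$ near $x$. Wherever $h>0$ we have $h<w$, so \eqref{eq:F} follows by integrating \eqref{eq:conv}. Adding $h$ shortens the jump of $u$ at $x$ by $\e$, while $|Dh|((a,x))\le\e$. This gives \eqref{eq:V1}.

For $a<y<z<x$ we have $h(y)=\min\{h(z),\inf_{[y,z]}g\}$ and $h(z)\le g(z)$. As $g$ is a nondecreasing $1$-Lipschitz function of $w$, it follows that
\[
0\le h(z)-h(y)\le\sup_{s\in[y,z]}\bigl(g(z)-g(s)\bigr)\le(Dw)^+\bigl((y,z]\bigr)\,.
\]
Thus, on $(a,x)$, we have $0\le Dh\le(Dw)^+$, so that $Dh=\theta\,Dw$ for a Borel function $\theta$ with values in $[0,1]$, and
\[
D(u+h)=(1-\theta)Du+\theta Dv\,,\qquad D(v-h)=\theta Du+(1-\theta)Dv\,.
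\]
Hence $|D(u+h)|+|D(v-h)|\le|Du|+|Dv|$ on $(a,x)$. At $x$ the jump of $u$ shortens by $\e$ and that of $v$ lengthens by at most $\e$, and on $(x,b)$ nothing changes. This gives \eqref{eq:V2}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFP}
L.~Ambrosio, N.~Fusco, and D.~Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.

\bibitem{BFR}
J.~Bento, R.~Furmaniak, and S.~Ray, \emph{On the complexity of the weighted fused lasso}, arXiv:1801.04987 (2018).

\bibitem{Cri}
R.~Cristoferi, \emph{Exact solutions for the denoising problem of piecewise constant images in dimension one}, arXiv:1612.05508 (2016).

\bibitem{CFFI}
R.~Cristoferi, R.~Ferreira, I.~Fonseca, and J.~A. Iglesias, \emph{Monotonicity of the jump set and jump amplitudes in one-dimensional TV denoising}, arXiv:2502.11714 (2025).

\bibitem{FHHT}
J.~Friedman, T.~Hastie, H.~H\"ofling, and R.~Tibshirani, \emph{Pathwise coordinate optimization}, Ann. Appl. Stat., 1 (2007), pp.~302--332.

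\bibitem{GC}
D.~Ghoshal and S.~Chatterjee, \emph{An exact pointwise characterization for total variation denoising in quantile regression}, arXiv:2605.01237 (2026).

\bibitem{Lu}
C.~Lu, \emph{Structure and algorithm for path of solutions to a class of fused lasso problems}, arXiv:2005.06100 (2020).

\bibitem{Mur}
K.~Murota, \emph{Discrete Convex Analysis}, SIAM, Philadelphia, 2003.

\bibitem{ROF}
L.~I. Rudin, S.~Osher, and E.~Fatemi, \emph{Nonlinear total variation based noise removal algorithms}, Phys. D, 60 (1992), pp.~259--268.

\bibitem{TT}
R.~J. Tibshirani and J.~Taylor, \emph{The solution path of the generalized lasso}, Ann. Statist., 39 (2011), pp.~1335--1371.

\bibitem{Top}
D.~M. Topkis, \emph{Minimizing a submodular function on a lattice}, Oper. Res., 26 (1978), pp.~305--321.

\end{thebibliography}

\end{document}
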